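# An isolated phase of consistent trend recovery for state-space models with fractional differencing and coarse observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian trend of fractional order $d>0$ when the observations are rounded, censored or reduced to their signs. Suppose that the record cannot distinguish between the levels in some interval. We show that the trend can then be estimated consistently if and only if $d=1/2$. At this order the smallest mean squared error (MSE) of any estimator is asymptotic to a constant times $1/\sqrt{\log n}$. The constant is an explicit multiple of the mean distance from the trend to the levels at which the record responds. For noiseless signs, the optimum is attained by the signed, rescaled logarithm of the current run length. For signs taken after adding Gaussian noise of any bounded variance, we give one formula for the optimal MSE. It connects the rate $1/\sqrt{\log n}$ with the rate $\log\log n/\log n$ found by Burman, Ding and Shumway for fully observed data.

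## 1 Introduction

Time series are often recorded coarsely. Measurements are rounded, concentrations are censored at a detection limit, and a cheap sensor may keep only a sign. We ask how much of a stochastic trend survives such a record. Our model is

$$Y_t=\mu_t+\varepsilon_t,\qquad \nabla^d\mu_t=\gamma_t,\qquad Z_t=q(Y_t),\qquad t=1,\dots,n. \tag{1.1}$$

Only $\mathbf Z=(Z_1,\dots,Z_n)$ is observed. The function $q$ is known and nondecreasing, and the innovations $\gamma_t$ are scaled so that the trend has size of order one.

For $q(y)=y$, Burman, Ding and Shumway [7], extending [8], computed the MSE of the penalized least-squares estimator. It has order $n^{-(2d-1)/(2d)}$ for $d>1/2$ and order $\log\log n/\log n$ for $d=1/2$. It does not vanish for $d<1/2$. Thus $d=1/2$ is the least favorable order at which their estimator is consistent.

For a coarse record, we find that $d=1/2$ is the *only* order at which any estimator is consistent. Our results are as follows. First, Theorem 3.1 proves this and gives the exact asymptotic risk at $d=1/2$, for every monotone $q$ that leaves some interval of levels invisible. Second, Theorem 3.2 treats signs under Gaussian noise of any bounded variance. At a fixed noise level, one bit per observation suffices to match the MSE in [7], including its constant. Finally, Proposition 4.1 gives an optimal estimator for noiseless signs that has no tuning parameter.

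We now turn to earlier work. Masry and Cambanis [14] recovered a continuous signal from signs by adding noise before thresholding and then inverting a local average. We use their inversion idea, but the fine-scale fluctuation of the trend takes the place of the added noise. That noise can improve Bayes estimation from thresholded data is known as stochastic resonance [9].

At $d=1/2$ the trend is a log-correlated Gaussian field, and the closest results concern such fields. Aru, Lupu and Sepúlveda [3, Proposition 36] showed that the rescaled signs of the planar discrete Gaussian free field converge to the continuum field. That is a statement about macroscopic averages, whereas we estimate individual values. Garban and Sepúlveda [11] found a phase transition for reconstructing the discrete field from its values modulo a constant. Reconstruction from multiplicative chaos is studied in [2, 16]. We know of no earlier determination of the optimal risk for signs, rounding or censoring. Beyond classical Gaussian inequalities, our main outside input is Acosta's tail bound for the maximum [1].

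We treat Gaussian innovations, zero initial conditions and known parameters. The rates are logarithmic, and we make no claim about accuracy at moderate $n$.

Section 2 contains the assumptions, Section 3 the main results, and Section 4 the run-length estimator. Technical proofs are in Appendices A and B.

**Conventions.** We write $T=\log n$, and $a_n\sim b_n$ if $a_n/b_n\to1$. The variable $N$ is standard normal, with density $\phi$ and distribution function $\Phi$, and is independent of everything else. Positive constants $c,C$ do not depend on $n$.

## 2 Background, assumptions and basic setup

Let $\mathcal S_d$ be the fractional summation operator of [7], whose inverse is the differencing operator $\mathcal S_{-d}$. The trend is $\boldsymbol\mu=\mathcal S_d\boldsymbol\gamma$, that is,

$$\mu_t=\sum_{k=0}^{t-1}a_k\gamma_{t-k},\qquad a_k=\frac{\Gamma(k+d)}{\Gamma(d)\,k!}.$$

We study

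$$\mathcal M_n=\inf_{\widehat{\boldsymbol\mu}}\ \frac1n\,\mathbb E\|\widehat{\boldsymbol\mu}(\mathbf Z)-\boldsymbol\mu\|_2^2,$$

where the infimum is over all measurable estimators.

**Assumption 2.1.**

1. The $\gamma_t$ are i.i.d. centered normal, with the scaling of [7]: $\sigma_\gamma^2=\tau^2(2d-1)/(n^{2d-1}-1)$ for a fixed $\tau>0$. At $d=1/2$ this means $\tau^2/T$. We put $\kappa=\tau/\sqrt\pi$.
2. The function $q$ is fixed, nondecreasing and nonconstant.
3. The noise is a fixed strictly stationary process, independent of $\boldsymbol\gamma$. The support $\mathcal E$ of $\varepsilon_1$ is an interval, possibly unbounded or a single point. The maximal correlations $\rho^*(h)=\sup_{f_1,f_2}|\operatorname{Corr}(f_1(\varepsilon_1),f_2(\varepsilon_{1+h}))|$ are summable, with $\rho^*=0$ for constant noise.

Gebelein's inequality [12] says that the maximal correlation of a jointly normal pair is the absolute value of its correlation. Hence the summability condition holds for Gaussian noise with absolutely summable autocovariances, and for instantaneous functions of such noise.

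Let $Q$ be the set of points near which $q$ is not constant. Define the *visible set* and the distance to it by

$$K=\overline{Q-\mathcal E},\qquad D(x)=\operatorname{dist}(x,K).$$

Composing $q$ with a bounded strictly increasing function changes neither $K$ nor $\mathcal M_n$. In the proofs we therefore assume $0\le q\le1$. Put $g(x)=\mathbb Eq(x+\varepsilon_1)$. We use two properties of $K$.

**(K1)** If an open interval $B$ misses $K$, then $q$ is constant on $B+\mathcal E$. Indeed, $B+\mathcal E$ is an open interval that misses $Q$.

**(K2)** Every $x\in K$ lies in the support of the measure $dg$. Indeed, given $\eta>0$, choose $y\in Q$ and $e\in\mathcal E$ with $|y-e-x|<\eta/3$. The event $|\varepsilon_1-e|<\eta/3$ has positive probability, and on it $q(x-\eta+\varepsilon_1)<q(x+\eta+\varepsilon_1)$.

## 3 Asymptotic properties of the optimal mean squared error

### 3.1 Main results

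**Theorem 3.1.** *Suppose Assumption 2.1 holds and $K\neq\mathbb R$.*

1. *If $d\ne1/2$, then $\liminf_n\mathcal M_n>0$.*
2. *If $d=1/2$, then*
$$\mathcal M_n\sim\frac{\kappa\,\mathbb E D(\kappa N)}{\sqrt{2\log n}}. \tag{3.1}$$
3. *If $d=d_n$ varies in a compact subset of $(0,\infty)$, then $\mathcal M_n\to0$ if and only if $d_n\to1/2$.*

For noiseless signs, $K=\{0\}$ and (3.1) becomes

$$\mathcal M_n\sim\frac{\tau^2}{\pi^{3/2}\sqrt{\log n}}. \tag{3.2}$$

For noiseless censoring, $q(y)=\max(y,0)$, the risk is asymptotically half of (3.2). For signs with noise supported on $[-b,b]$, we have $D(x)=(|x|-b)_+$. For rounding, the theorem applies whenever $\mathcal E$ is shorter than the rounding step. Part 3 requires no speed of convergence of $d_n$.

Gaussian noise makes every level visible. The next theorem describes how this changes the risk.

**Theorem 3.2.** *Let $d=1/2$, let the trend satisfy Assumption 2.1(1), and let $q=\mathbf 1_{(0,\infty)}$. Suppose the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the trend, where $\sigma=\sigma_n\ge0$ is any bounded sequence. Then*

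$$\mathcal M_n\sim\frac{\kappa^2\log\log n}{\log n}+\frac12\,\mathbb E\left[\sqrt{\sigma^4+\frac{2\kappa^4N^2}{\log n}}-\sigma^2\right]. \tag{3.3}$$

There are three regimes.

- If $\sigma^2\ll T^{-1/2}$, we recover (3.2).
- If $T^{-1/2}\ll\sigma^2\ll1/\log T$, then $\mathcal M_n\sim\kappa^4/(2\sigma^2T)$, which decreases as the noise grows.
- If $\sigma^2\gg1/\log T$, then $\mathcal M_n\sim\tau^2\log\log n/(\pi\log n)$. For fixed $\sigma$, this is the MSE obtained in [7, Theorem 3.1(2)] from the full data with penalty $\nu\asymp\log n$.

**Remark 3.3.** Here is an informal explanation of (3.1). At $d=1/2$, the values of the trend in a window of length $L$, once sorted, look like their mean plus a *deterministic* list of normal quantiles. The standard deviation and half-range of this list are asymptotically

$$v_L=\kappa\sqrt{\log L/T},\qquad r_L=v_L\sqrt{2\log L},\qquad\text{so that}\quad v_L^2=\frac{\kappa r_L}{\sqrt{2T}}. \tag{3.4}$$

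The window mean can be read from the record once $r_L$ exceeds $D(\mu_t)$. Fluctuations on shorter windows leave no trace, and their variance is $v_L^2$.

### 3.2 Window argument: proof of Theorems 3.1 and 3.2

Parts 1 and 3 of Theorem 3.1 are proved in Appendix B.1. Here $d=1/2$. Call a time $t$ *admissible* if $n/T^2\le t\le n$. Call a length $L$ *admissible* if it is a power of two and $\frac12\log T\le\log L\le T^{3/4}$. Limits and bounds are uniform over admissible values unless stated otherwise.

**Resolving a level.** The function $g_L(x)=\mathbb Eg(x+v_LN)$ is continuous and strictly increasing. Let $\psi_L(y)$ be the point of $[-T,T]$ at which $g_L$ is nearest to $y$. With $W_L=\{t-L+1,\dots,t\}$, define

$$\widehat\mu_{t,L}=\psi_L\Big(\frac1L\sum_{s\in W_L}Z_s\Big).$$

Let $z_k=\Phi^{-1}((k-\frac12)/L)$. For a permutation $\varpi$ of $\{1,\dots,L\}$, put

$$\bar Z_\varpi(x)=\frac1L\sum_{k=1}^Lq(x+v_Lz_{\varpi(k)}+\varepsilon_k).$$

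We say that $L$ *resolves* $x$ if $\mathbb P(|\psi_L(\bar Z_\varpi(x))-x|>T^{-1/2})\le T^{-12}$ for every $\varpi$.

**Hiding an interval.** Lemma A.4 gives a decomposition

$$\boldsymbol\mu=\boldsymbol\mu^\circ+\zeta\mathbf h,\qquad\zeta\sim N(0,v_L^2), \tag{3.5}$$

with $\zeta$, $\boldsymbol\mu^\circ$ and the noise independent. The vector $\mathbf h$ is deterministic, with $0\le h_s\le1$, $h_t=1$, and $h_s=0$ for $|s-t|\ge L$. Put $Z_s^\circ=q(\mu_s^\circ+\varepsilon_s)$. Let $\mathsf{TV}$ be the total variation distance between the laws of $\mathbf Z$ and $\mathbf Z^\circ$ given $(\boldsymbol\mu^\circ,\zeta)$. A sequence of lengths $L$ *hides* an interval $I$ if $\mathbb E[\mathsf{TV};\,\mu_t\in I]\to0$.

Fix $\eta\in(0,1/4)$, and set

$$I_j=[j\eta,(j+1)\eta),\qquad p_j=\mathbb P(\kappa N\in I_j),\qquad\mathcal J=\{j:|j|\eta\le2\log T\}.$$

The next two propositions are proved in Appendix A. All lengths in them are admissible.

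**Proposition 3.4.** *In the setting of either theorem, the following hold.*

1. *Suppose $L_*$ resolves every $|x|\le2\log T$. For $j\in\mathcal J$, suppose $L_j$ resolves every $x$ with $|x-j\eta|\le2\eta$, and $v_{L_j}^2\le C(1+j^2)\Lambda_n$, where $\Lambda_n\ge1/T$. Then*
$$\mathcal M_n\le\sum_{j\in\mathcal J}p_jv_{L_j}^2+o(\Lambda_n).$$
2. *If $L_j$ hides $I_j$ for each $j$ in a fixed finite set $\mathcal F$, then*
$$\mathcal M_n\ge(1-o(1))\sum_{j\in\mathcal F}p_jv_{L_j}^2.$$

For Theorem 3.2 we also need

$$\lambda(x)=\frac T{2\kappa^2}\Big(\sqrt{\sigma^4+2\kappa^2x^2/T}-\sigma^2\Big),\qquad\text{which solves}\quad 2\lambda\,(\sigma^2+\kappa^2\lambda/T)=x^2. \tag{3.6}$$

**Proposition 3.5.** *Fix $A>0$ and let $n$ be large. In the setting of Theorem 3.1:*

*(a) $L$ resolves every $|x|\le A$ with $r_L\ge D(x)+\eta$. There is a constant $A_0$, depending only on $g$, such that $L$ also resolves every $x$ with $r_L\ge2|x|+A_0$.*

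*(b) $L$ hides $I_j$ if $\limsup r_L<\inf_{I_j}D$.*

*In the setting of Theorem 3.2:*

*(c) $L$ resolves every $|x|\le T-1$ with $\log L\ge\lambda(x)+(1+\eta)\log T$.*

*(d) If $0<a<\inf_{I_j}|x|$, then some $L$ with $\log L\ge(1-\eta)(\lambda(a)+\log T)-1$ hides $I_j$.*

**Proof of Theorem 3.1(2).** Fix $A>1$. Choose the least powers of two such that $r_{L_*}\ge4\log T+A_0$ and

$$r_{L_j}\ge\begin{cases}D(j\eta)+3\eta,&|j|\eta\le A,\\ 2|j|\eta+1+A_0,&|j|\eta>A,\end{cases}\qquad j\in\mathcal J.$$

These lengths are admissible, and doubling $L$ changes $r_L$ by $O(T^{-1/2})$. By Proposition 3.5(a), used with $A+1$, Proposition 3.4(1) applies with $\Lambda_n=T^{-1/2}$. By (3.4),

$$\limsup_n\frac{\sqrt{2T}}\kappa\mathcal M_n\le\mathbb ED(\kappa N)+4\eta+\mathbb E\big[2|\kappa N|+2+A_0;\ |\kappa N|\ge A-1\big].$$

Let $A\to\infty$ and $\eta\to0$.

For the lower bound, put $D_j=\inf_{I_j}D$. For each $j$ with $|j|\eta\le1/\eta$ and $D_j>\eta$, choose $L_j$ with $r_{L_j}\to D_j-\eta$. Propositions 3.5(b) and 3.4(2) give

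$$\liminf_n\frac{\sqrt{2T}}\kappa\mathcal M_n\ge\sum_{|j|\eta\le1/\eta}p_j(D_j-\eta)_+.$$

The sum tends to $\mathbb ED(\kappa N)$ as $\eta\to0$. ∎

**Proof of Theorem 3.2.** The right side of (3.3) equals $\mathcal R_n=\kappa^2(\log T+\mathbb E\lambda(\kappa N))/T$. The function $\lambda$ is even. On $(0,\infty)$, the ratio $\lambda(x)/x$ is nondecreasing and $\lambda(x)/x^2$ is nonincreasing. Hence, for $x>0$ and uniformly in $\sigma$ and $n$,

$$\lambda(x)\le(x+x^2)\lambda(1),\qquad0\le\lambda'(x)\le2(1+x)\lambda(1). \tag{3.7}$$

Also $\lambda(1)\le C\sqrt T$, and $\mathcal R_n$ is of the same order as $\Lambda_n=(\log T+\lambda(1))/T$.

Let $L_j$ be the least power of two with $\log L_j\ge\lambda(|j|\eta+2\eta)+(1+\eta)\log T$. Define $L_*$ in the same way from $\lambda(2\log T)$. Propositions 3.5(c) and 3.4(1), together with (3.7), give $\mathcal M_n\le\mathcal R_n+(C\eta+o(1))\Lambda_n$, where $C$ does not depend on $\eta$.

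Next apply Propositions 3.5(d) and 3.4(2) to the cells with $2\le|j|\le\eta^{-2}$, taking $a=\inf_{I_j}|x|-\eta/2$. With (3.7), this gives $\mathcal M_n\ge\mathcal R_n-(C\eta+o(1))\Lambda_n$. Let $\eta\to0$. ∎

The estimators behind Proposition 3.4(1) use only $Z_1,\dots,Z_t$ at time $t$. Thus (3.1) and (3.3) are also the optimal risks for filtering.

## 4 A practical estimator for signs

For noiseless signs, no window has to be selected. Let $R_t$ be the length of the current run, that is, the largest $k\le t$ such that $\mu_{t-k+1},\dots,\mu_t$ have the same sign. Define

$$\widetilde\mu_t=\operatorname{sign}(\mu_t)\,\tau\sqrt{\frac2{\pi\log n}}\ \log R_t.$$

**Proposition 4.1.** *Under Assumption 2.1(1) with $d=1/2$,*

$$\frac1n\mathbb E\|\widetilde{\boldsymbol\mu}-\boldsymbol\mu\|_2^2\sim\frac{\tau^2}{\pi^{3/2}\sqrt{\log n}}.$$

By (3.2), the current sign and one counter are asymptotically as good as the posterior mean given the whole record. The proof is in Appendix B.2.

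## A Proof of Propositions 3.4 and 3.5

### A.1 Auxiliary results

**Lemma A.1.** *Let $\theta=2d-1\in[-\frac12,\frac12]$ and $G(h)=\sum_{k=1}^hk^{\theta-1}$. Uniformly in $\theta$, $s\ge1$ and $h\ge0$,*

$$\operatorname{Cov}(\mu_s,\mu_{s+h})=\frac{\sigma_\gamma^2}{\Gamma(d)^2}\Big[(G(s)-G(h))_++O\big((1+h)^\theta\big)\Big].$$

**Proof.** The covariance is $\sigma_\gamma^2\sum_{k\le s}a_{k-1}a_{k+h-1}$, and $\Gamma(d)a_{k-1}=k^{d-1}(1+O(1/k))$. The terms with $k\le h$ sum to $O((1+h)^\theta)$. For $k>h$, we have $\Gamma(d)^2a_{k-1}a_{k+h-1}=k^{\theta-1}+O((1+h)k^{\theta-2})$. These errors also sum to $O((1+h)^\theta)$. ∎

For the rest of Appendix A, $d=1/2$ and $t$ is admissible. Put $X_s=\sqrt T\mu_s/\kappa$. Let $U_L$ and $\bar X_L$ be the means of $\mu_s$ and $X_s$ over $W_L$, and let $V_s=X_s-\bar X_L$.

Suppose $1\le L\le\exp(T^{3/4})$ and $|s-t|,|s'-t|<L$. Lemma A.1 gives

$$\operatorname{Cov}(X_s,X_{s'})=\log\frac t{1+|s-s'|}+O(1).$$

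Averaging over $W_L$, we obtain

$$\operatorname{Cov}(X_s,\bar X_L)=\log\frac tL+O(1),\qquad\operatorname{Cov}(V_s,V_{s'})=\log\frac L{1+|s-s'|}+O(1). \tag{A.1}$$

In particular $\operatorname{Cov}(V_t,X_t)=\log L+O(1)$. For admissible $L$ it follows that

$$\operatorname{Var}(\mu_s-U_L)\sim v_L^2,\qquad\big(\mu_t,\,(\mu_t-U_L)/v_L\big)\Rightarrow(\kappa N,N'), \tag{A.2}$$

where $N'$ is an independent copy of $N$.

**Lemma A.2 (Acosta).** *Let $(F_a)_{a\le M}$ be centered Gaussian with $|\operatorname{Cov}(F_a,F_b)-\log\frac M{1+|a-b|}|\le C_0$. For large $M$ and all $y\ge0$,*

$$\mathbb P\Big(\Big|\max_aF_a-\sqrt2\log M+\tfrac3{2\sqrt2}\log\log M\Big|\ge y\Big)\le Ce^{-cy},$$

*with constants depending only on $C_0$.*

**Proof.** Theorem 1.1 of [1] gives this bound for centered Gaussian fields on $[0,1]$ with two properties. The covariance is $-\log\max(1/M,|x-x'|)+O(1)$, and increments have variance $O(M|x-x'|)$ when $|x-x'|\le1/M$. The linear interpolation of $F$ on an equispaced grid has both properties and the same maximum. ∎

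The next theorem is the main step. Sizes of level sets of the planar free field were studied in [10, 4]. Here we need all ranks at once, under only the covariance bound (A.1).

**Theorem A.3.** *Let $\mu_{(1)}\le\dots\le\mu_{(L)}$ be the sorted values of the trend on $W_L$, and put*

$$\Delta_L=\max_{k\le L}|\mu_{(k)}-U_L-v_Lz_k|.$$

*Then every moment of $\Delta_L/v_L$ tends to zero.*

**Proof.** Write $\ell=\log L$. The ratio $\Delta_L/v_L$ is a $1$-Lipschitz function, in the maximum norm, of the Gaussian vector $(V_s/\sqrt\ell)$, whose variances are bounded. By Gaussian concentration [6], it is uniformly sub-Gaussian about its median. It therefore suffices to prove convergence in probability.

Let $\xi_s$ be $V_s$ standardized. Then $V_s/\sqrt\ell=\xi_s(1+O(1/\ell))$ and $\max|\xi_s|=O_P(\sqrt\ell)$. So we must show that $\max_k|\xi_{(k)}-z_k|\to0$ in probability. By (A.1),

$$|\operatorname{Corr}(\xi_s,\xi_{s'})|\le\frac1\ell\Big(\log\frac L{1+|s-s'|}+C_1\Big),\qquad s,s'\in W_L. \tag{A.3}$$

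*Central ranks.* The average of (A.3) is $O(1/\ell)$. By Gebelein's inequality, the empirical distribution function of the $\xi_s$ has variance $O(1/\ell)$ at each point. It therefore converges uniformly to $\Phi$ in probability. This handles $cL\le k\le(1-c)L$ for every fixed $c>0$.

*Top ranks, upper bound.* Fix $\epsilon>0$. For $M=2^m\le L/2$, put $b_M=\sqrt{2\log M}$, and let $\xi^{[M]}$ be the $(L/2M)$-th largest of the $\xi_s$. Markov's inequality gives

$$\mathbb P(\xi^{[M]}>b_M+\epsilon)\le2M\,\Phi(-b_M-\epsilon)\le e^{-\epsilon b_M}. \tag{A.4}$$

*Top ranks, lower bound.* Split $W_L$ into $L/M$ arithmetic progressions of length $M$ and step $L/M$. By (A.3), the $a$-th and $b$-th terms of a progression, $a\neq b$, have correlation at most $(\log(M/|a-b|)+C_1)/\ell$.

Now take the vector $(V_s)$ for a window of length $M$, and add one independent normal variable of large constant variance to all its coordinates. This gives a vector $F$ as in Lemma A.2 with

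$$\operatorname{Cov}(F_a,F_b)\ge\log\frac M{|a-b|}+C_1\quad(a\ne b),\qquad\operatorname{Var}F_a\le\log M+C_2.$$

If $\log M\le\ell-C_2$, then $F$ has larger correlations than the progression. By Slepian's inequality [13] and Lemma A.2, for large $m$ the probability that the progression stays below $b_M-\epsilon$ is at most

$$\mathbb P\Big(\max_aF_a\le(b_M-\epsilon)\sqrt{\log M+C_2}\Big)\le Cm^Ce^{-c\epsilon\sqrt m}.$$

If $\xi^{[M]}\le b_M-\epsilon$, then at least half of the progressions stay below this level. Markov's inequality gives

$$\mathbb P(\xi^{[M]}\le b_M-\epsilon)\le2Cm^Ce^{-c\epsilon\sqrt m}. \tag{A.5}$$

*Conclusion.* The bounds (A.4) and (A.5) are summable in $m$. Choose $m_0$ so that their sum over $m\ge m_0$ is below $\epsilon$. We have $b_{2M}-b_M\to0$ as $M\to\infty$, and $\Phi^{-1}(1-u)-\sqrt{2\log(1/u)}\to0$ as $u\to0$.

After increasing $m_0$, monotonicity in the rank shows that, with probability at least $1-\epsilon$, we have $|\xi_{(k)}-z_k|\le2\epsilon$ for all of the top $2^{-m_0-1}L$ ranks. Here the boundedly many highest ranks not covered by (A.5) are bounded below by the last rank that is covered. The bottom ranks follow by symmetry. ∎

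The next lemma uses a logarithmic cutoff, a device familiar from Mermin–Wagner arguments (see, for example, [15]).

**Lemma A.4.** *The decomposition (3.5) can be realized on an extended probability space.*

**Proof.** Let $H=\sum_{m\le L}1/m\ge\log L$, and define, for $k\in\mathbb Z$,

$$h_{t+k}=\frac1H\sum_{m=1}^L\frac1m\Big(1-\frac{|k|}m\Big)_+.$$

The formula for the Fejér kernel and the Fourier series $|\sin x|=\frac8\pi\sum_{m\ge1}\frac{\sin^2(mx)}{4m^2-1}$ give

$$0\le\widehat h(u):=\sum_kh_{t+k}e^{iku}=\frac1H\sum_{m=1}^L\frac{\sin^2(mu/2)}{m^2\sin^2(u/2)}\le\frac\pi{2H|\sin(u/2)|}.$$

Let $\mathbf h$ be the restriction of $h$ to $\{1,\dots,n\}$. Since $h_s=0$ for $s\le0$, the vector $\mathcal S_{-1/2}\mathbf h$ is a restriction of the fractional difference of $h$ on $\mathbb Z$. By Parseval's identity,

$$\|\mathcal S_{-1/2}\mathbf h\|_2^2\le\frac1{2\pi}\int_{-\pi}^\pi2|\sin(u/2)|\,\widehat h(u)^2\,du\le\frac\pi Hh_t\le\frac{\sigma_\gamma^2}{v_L^2}.$$

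With $\Sigma=\operatorname{Cov}(\boldsymbol\mu)$, this says $v_L^2\,\mathbf h^\top\Sigma^{-1}\mathbf h\le1$. Hence $\Sigma-v_L^2\mathbf h\mathbf h^\top$ is nonnegative definite, and we take it as the covariance of $\boldsymbol\mu^\circ$. ∎

### A.2 Proof of Proposition 3.4

**Part 1.** Condition on $\boldsymbol\mu$, and let $\varpi$ list its ranks on $W_L$. Since $q$ is monotone, the window mean of the $Z_s$ lies between $\bar Z_\varpi(U_L-\Delta_L)$ and $\bar Z_\varpi(U_L+\Delta_L)$, formed from the noise on $W_L$. This noise is stationary and independent of $\boldsymbol\mu$, and $\psi_L$ is monotone. So if $L$ resolves both of $U_L\pm\Delta_L$, then with conditional probability at least $1-2T^{-12}$,

$$|\widehat\mu_{t,L}-\mu_t|\le e_L:=|\mu_t-U_L|+\Delta_L+T^{-1/2}. \tag{A.6}$$

By (A.2) and Theorem A.3, every moment of $e_L/v_L$ is bounded, and $(\mu_t,e_L/v_L)\Rightarrow(\kappa N,|N'|)$. Since $v_L\le\kappa T^{-1/8}$, a high moment gives $\mathbb P(e_L>T^{-1/16})=O(T^{-12})$.

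Define $J$ by $\widehat\mu_{t,L_*}\in I_J$. Estimate $\mu_t$ by $\widehat\mu_t=\widehat\mu_{t,L_J}$ if $J\in\mathcal J$, and by zero otherwise. Only $O(\log T)$ lengths are involved. Thus, outside an event of probability $O(T^{-11})$, the following all hold:

- $|\mu_t|\le\log T$;
- $e_L\le T^{-1/16}$ for each of these lengths;
- (A.6) holds for each of these lengths that resolves $U_L\pm\Delta_L$.

When they hold, $L_*$ resolves its two levels. Hence $J\in\mathcal J$, and $\mu_t$ lies in the $T^{-1/16}$-neighborhood $I_J^+$ of $I_J$. It follows that $L_J$ also resolves its two levels. On the exceptional event we use $|\widehat\mu_t|\le T$ and the Cauchy–Schwarz inequality. This yields

$$\mathbb E(\widehat\mu_t-\mu_t)^2\le\sum_{j\in\mathcal J}\mathbb E\big[e_{L_j}^2;\,\mu_t\in I_j^+\big]+O(T^{-3}).$$

For fixed $j$, the summand is $(p_j+o(1))v_{L_j}^2$. For every $j$, it is at most

$$C(1+j^2)\Lambda_n\,\mathbb P(\mu_t\in I_j^+)^{1/2}\le C\Lambda_ne^{-cj^2}.$$

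Dominated convergence gives the asserted bound at admissible $t$. At the remaining times we estimate by zero, which adds $O(T^{-2})$ to the MSE.

**Part 2.** Fix $j\in\mathcal F$, write $L=L_j$, and let $\chi(y)=\min(y^2/v_L^2,M)$ for a fixed $M$. Since $L$ hides $I_j$ and $\zeta\to0$ in probability, every estimator satisfies

$$\mathbb E\big[\chi(\widehat\mu_t(\mathbf Z)-\mu_t);\,\mu_t\in I_j\big]=\mathbb E\big[\chi(\widehat\mu_t(\mathbf Z^\circ)-\mu_t^\circ-\zeta);\,\mu_t^\circ\in I_j\big]+o(1),$$

with an error that is uniform over estimators. The variable $\zeta$ is independent of $(\mathbf Z^\circ,\boldsymbol\mu^\circ)$. By symmetry and unimodality, $\mathbb E\chi(a-\zeta)$ is smallest at $a=0$. So the right side is at least $p_j\mathbb E\min(N^2,M)-o(1)$.

Letting $M\to\infty$ gives $\mathbb E[(\widehat\mu_t-\mu_t)^2;\,\mu_t\in I_j]\ge(p_j-o(1))v_L^2$. Sum over $j$ and average over admissible $t$. ∎

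### A.3 Proof of Proposition 3.5

The function $u\mapsto g(x+v_L\Phi^{-1}(u))$ is monotone with values in $[0,1]$. Comparing its integral with its midpoint sum gives $|\mathbb E\bar Z_\varpi(x)-g_L(x)|\le1/L$. Put

$$\delta=\min_\pm|g_L(x\pm T^{-1/2})-g_L(x)|.$$

Then $L$ resolves a point $|x|\le T-1$ provided that, for every $\varpi$,

$$\delta\ge2/L\qquad\text{and}\qquad\mathbb P\big(|\bar Z_\varpi(x)-\mathbb E\bar Z_\varpi(x)|>\delta/2\big)\le T^{-12}. \tag{A.7}$$

**(a)** Suppose $dg$ gives mass at least $m>0$ to $[x-u,x+u]$, where $u\ge D(x)$. Put

$$\beta_0=\Big(\frac{D(x)}{r_L}\Big)^2\le\beta_1=\Big(\frac{u+T^{-1/2}}{r_L}\Big)^2.$$

From $g_L'(x')=v_L^{-1}\int\phi((x'-y)/v_L)\,dg(y)$ and $v_L\to0$, we get $\delta\ge mT^{-1/2}L^{-\beta_1}$.

By (K1), a summand of $\bar Z_\varpi(x)$ is constant unless $v_L|z_{\varpi(k)}|\ge D(x)$. There are at most $L^{1-\beta_0}+1$ such indices. If $\beta_0\le1$, summability of $\rho^*$ therefore gives $\operatorname{Var}\bar Z_\varpi(x)\le CL^{-1-\beta_0}$. By Chebyshev's inequality, the probability in (A.7) is at most $Cm^{-2}TL^{2\beta_1-\beta_0-1}$.

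In both assertions $\log L\ge c\sqrt T$ and $|x|\le T-1$. Since $\beta_1\le2\beta_1-\beta_0$, both conditions in (A.7) hold as soon as $m\ge c$ and $2\beta_1-\beta_0\le1-c$.

For the first assertion, take $u=D(x)+\eta'$. By (K2) and compactness, $m$ is bounded below on $|x|\le A$ for each fixed $\eta'>0$. Since $D$ is bounded there, a small enough $\eta'$ gives

$$2\beta_1-\beta_0\le\frac{2(D(x)+2\eta')^2-D(x)^2}{(D(x)+\eta)^2}\le1-c.$$

For the second, choose $A_1$ with $dg([-A_1,A_1])>0$ and $K\cap[-A_1,A_1]\ne\emptyset$. Take $u=|x|+A_1$ and $A_0=2A_1+2$. Then $\beta_1\le1/4$.

**(b)** Choose $\rho$ with $\limsup r_L<\rho<\inf_{I_j}D$. By (A.2) and a union bound,

$$\mathbb P\Big(\max_{|s-t|<L}|\mu_s-U_L|>\rho\Big)\le2L^{1-(1-o(1))\rho^2/r_L^2}\to0. \tag{A.8}$$

Also $\mu_t-U_L$ and $\zeta$ tend to zero in probability. So on $\{\mu_t\in I_j\}$, outside an event of vanishing probability, all $\mu_s$ and $\mu_s^\circ$ with $|s-t|<L$ lie in one open interval that misses $K$. Then $\mathbf Z=\mathbf Z^\circ$ by (K1). Finally, $\mathsf{TV}\le\mathbb P(\mathbf Z\ne\mathbf Z^\circ\mid\boldsymbol\mu^\circ,\zeta)$.

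**(c)** Here $g_L(x)=\Phi(x/\omega)$, where $\omega^2=\sigma^2+v_L^2$ is bounded. Put $y=|x|/\omega$. Since $\log L\ge\lambda(x)$, equation (3.6) gives $y^2/2\le\lambda(x)$. Hence $w:=Le^{-y^2/2}\ge T^{1+\eta}$.

Let $\vartheta=T^{-1/2}/\omega\le1/(\kappa\sqrt{\log L})$. Both $\vartheta$ and $y\vartheta$ are bounded, so

$$L\delta\ge L\vartheta\,\phi(y+\vartheta)\ge cT^{-1/2}w\to\infty.$$

The variable $L\bar Z_\varpi(x)$ is a sum of independent Bernoulli variables, with variance at most $L\Phi(-y)+1\le2w$. Bernstein's inequality [6] bounds the probability in (A.7) by $2e^{-cw/T}\le2e^{-cT^\eta}$.

**(d)** Choose $a_1$ with $a<a_1<\inf_{I_j}|x|$. For each $n$ we distinguish two cases.

*Case $\sigma\le1/\log T$.* Then $\lambda(a)\ge c\log^2T$. Let $L$ be the largest power of two with $\log L\le\lambda(a)$. It has the required size for large $n$. By (A.2) and (3.6),

$$\operatorname{Var}(\mu_s-U_L+\varepsilon_s)\le(1+o(1))\frac{a^2}{2\lambda(a)},\qquad|s-t|<L.$$

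The probability that one of these variables exceeds $a_1$ in absolute value is at most $2L\exp(-(1-o(1))(a_1/a)^2\lambda(a))$, which tends to zero. As in (b), $\mathbf Z=\mathbf Z^\circ$ on $\{\mu_t\in I_j\}$ outside an event of vanishing probability.

*Case $\sigma>1/\log T$.* Then $\lambda(a)\le a^2/(2\sigma^2)=O(\log^2T)$. Let $L$ be the largest power of two with $\log L\le\lambda(a)+(1-\eta)\log T$. Now $r_L\to0$, so (A.8) holds for every $\rho>0$. Thus on $\{\mu_t\in I_j\}$, outside an event of vanishing probability, all segments from $\mu_s^\circ$ to $\mu_s$ with $|s-t|<L$ avoid $[-a_1,a_1]$.

For $|y|\ge a_1/\sigma$, the Fisher information of the Bernoulli family with success probability $\Phi(y)$ satisfies

$$\frac{\phi(y)^2}{\Phi(y)\Phi(-y)}\le C(1+|y|)e^{-y^2/2}\le Ce^{-a^2/(2\sigma^2)}\le Ce^{-\lambda(a)}.$$

The squared Hellinger distance between the conditional laws of $Z_s$ and $Z_s^\circ$ is therefore at most $C\zeta^2\sigma^{-2}e^{-\lambda(a)}$. For product laws, $\mathsf{TV}^2$ is at most the sum of these squared distances. So, on the event just described,

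$$\mathsf{TV}^2\le CL\zeta^2\sigma^{-2}e^{-\lambda(a)}\le CT^{1-\eta}\zeta^2\log^2T.$$

The right side tends to zero in mean, because $\mathbb E\zeta^2=O(\log^2T/T)$. ∎

## B Remaining proofs

### B.1 Proof of parts 1 and 3 of Theorem 3.1

By passing to subsequences, it suffices to treat $d_n\to d_0\in(0,\infty)$. We show that $\mathcal M_n$ is bounded below if $d_0\ne1/2$, and tends to zero if $d_0=1/2$.

**The case $d_0\ne1/2$.** All constants below are uniform for $d$ near $d_0$. Choose $x_0$ and $b>0$ such that $(x_0-4b,x_0+4b)$ misses $K$. For $t\ge n/2$, the variance of $\mu_t$ is bounded above and below. So $\mathbb P(|\mu_t-x_0|\le b)\ge2p$ for some constant $p>0$.

We claim there is a vector $\mathbf h$ with $0\le h_s\le1$ and $h_t=1$ such that

$$\|\mathcal S_{-d}\mathbf h\|_2\le C\sigma_\gamma,\qquad\mathbb P\Big(\max_{s:\,h_s\ne0}|\mu_s-\mu_t|>b\Big)\le p. \tag{B.1}$$

If $d_0<1/2$, then $\sigma_\gamma\ge c$, and the $t$-th unit vector will do.

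If $d_0>1/2$, then $\sigma_\gamma^2\asymp n^{1-2d}$. Set $a_j=0$ for $j<0$. The bounds $a_j=O((1+j)^{d-1})$ and $a_j-a_{j-1}=O((1+j)^{d-2})$ give

$$\mathbb E(\mu_{s+k}-\mu_s)^2\le C\sigma_\gamma^2\Big(k^{2d-1}+k^2\sum_{2k\le j\le n}j^{2d-4}\Big)\le C(k/n)^\alpha,\qquad\alpha=\min(2d-1,1).$$

Dudley's entropy bound [6] then gives $\mathbb E\max_{|s-t|\le\rho n}|\mu_s-\mu_t|\le C\rho^{\alpha/2}$.

Take $h_s=f((s-t)/(\rho n))$, where $f$ is smooth and supported in $[-1,1]$, with $0\le f\le1=f(0)$. For a small fixed $\rho<1/4$, the second condition in (B.1) holds. For a fixed integer $m>d_0$, Parseval's identity and Hölder's inequality on $\mathbb Z$ give the first:

$$\|\mathcal S_{-d}\mathbf h\|_2^2\le\|h\|_2^{2-2d/m}\,\|\nabla^mh\|_2^{2d/m}\le Cn^{1-2d}.$$

By (B.1) and (K1), with probability at least $p$ the trends $\boldsymbol\mu$ and $\boldsymbol\mu+b\mathbf h$ produce the same record. Given an estimator, let $B$ be the set of pairs $(\boldsymbol\mu,\boldsymbol\varepsilon)$ at which $|\widehat\mu_t-\mu_t|\ge b/2$. When the records agree, one of the two pairs lies in $B$.

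The likelihood ratio for the shift $b\mathbf h$ has second moment $\exp(b^2\|\mathcal S_{-d}\mathbf h\|_2^2/\sigma_\gamma^2)\le C$. By the Cauchy–Schwarz inequality, $p\le\mathbb P(B)+C\,\mathbb P(B)^{1/2}$. Hence $\mathbb P(B)\ge c$ for all $t\ge n/2$, and $\mathcal M_n\ge c$.

**The case $d_0=1/2$.** In Lemma A.1, $\theta\to0$ and $G(n)=(n^\theta-1)/\theta+O(1)\to\infty$. Consequently $1+n^\theta=o(G(n))$. Put $u(h)=G(h)/G(n)$. For every fixed $\epsilon\in(0,1)$,

$$\max_{h\le n}\big[u(h)-u(\lfloor\epsilon h\rfloor)\big]\le\frac{1+n^\theta}{\epsilon\,G(n)}\to0. \tag{B.2}$$

Fix $b\in(0,1)$, and let $L$ be the least integer with $u(L)\ge b$. Then $u(L)\to b$, $L\to\infty$ and $L=o(n)$. For $t\ge\epsilon n$ and $s,s'\in W_L$, Lemma A.1 and (B.2) give, uniformly,

$$\operatorname{Cov}(\mu_s,\mu_{s'})=\kappa^2(1-u(|s-s'|))+o(1),$$

$$\operatorname{Cov}(\mu_s-U_L,\mu_{s'}-U_L)=\kappa^2(b-u(|s-s'|))+o(1).$$

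By (B.2), the average absolute correlation of the $\mu_s-U_L$ tends to zero. By Gebelein's inequality, their empirical distribution function converges uniformly in probability to that of $N(0,\kappa^2b)$.

Given the trend, the window mean of the $Z_s$ has mean $L^{-1}\sum_{s\in W_L}g(\mu_s)$ and variance $O(1/L)$. Since $g$ is bounded and monotone,

$$\frac1L\sum_{s\in W_L}Z_s=\widetilde g(U_L)+o_P(1),\qquad\widetilde g(x)=\mathbb Eg(x+\kappa\sqrt b\,N).$$

Inverting $\widetilde g$ on $[-A,A]$ recovers the projection of $U_L$ onto $[-A,A]$, with a bounded error that is $o_P(1)$. Estimating by zero for $t<\epsilon n$, we obtain

$$\limsup_n\mathcal M_n\le\kappa^2\epsilon+2\kappa^2b+2\,\mathbb E(|\kappa N|-A)_+^2.$$

Let $\epsilon,b\to0$ and $A\to\infty$. ∎

### B.2 Proof of Proposition 4.1

The lower bound is (3.2). Since $|\widetilde\mu_t|\le C\sqrt T$, the times $t<n/T^2$ contribute $O(1/T)$ to the MSE. Let $t$ be admissible. Put $P=\lfloor T^{0.6}\rfloor$ and $B_p=X_t-\bar X_{2^p}$ for $0\le p\le P$, so that $B_0=0$. By (A.1),

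$$\operatorname{Var}(B_p-B_{p'})=|p-p'|\log2+O(1),\qquad\operatorname{Cov}(B_p,X_t)=p\log2+O(1). \tag{B.3}$$

By Gaussian tail bounds and Lemma A.2, the following hold for all $p,p'\le P$ and both signs, outside an event of probability $O(T^{-12})$:

$$|X_t|\le\sqrt T\log T,\qquad|B_p-B_{p'}|\le\sqrt{|p-p'|}\,\log T,$$

$$\Big|\max_{s\in W_{2^p}}\pm(X_s-\bar X_{2^p})-\sqrt2\,p\log2\Big|\le\log^2T.$$

The exceptional event is negligible by the Cauchy–Schwarz inequality. Off it, $W_{2^P}$ contains both signs, so $J=\lfloor\log_2R_t\rfloor<P$.

By symmetry, suppose $X_t>0$. The minimum of $X$ is positive on $W_{2^J}$ and negative on $W_{2^{J+1}}$. The displayed bounds then give $\bar X_{2^J}=\sqrt2\log R_t+O(\log^2T)$, that is,

$$\frac{\sqrt T}\kappa(\mu_t-\widetilde\mu_t)=X_t-\sqrt2\log R_t=B_J+O(\log^2T). \tag{B.4}$$

Let $J_0=\min(P,\lfloor|X_t|/(\sqrt2\log2)\rfloor)$. Since $|B_J|\le T^{0.3}\log T$, equation (B.4) gives $|J-J_0|=O(T^{0.3}\log T)$. Hence

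$$|B_J-B_{J_0}|=O(T^{0.15}\log^{3/2}T)=o(T^{1/4}).$$

The index $J_0$ is a function of $X_t$. By (B.3), given $X_t$, the variable $B_p$ is normal with mean $O((1+p)|X_t|/T)$ and variance at most $p\log2+C$. Therefore

$$\mathbb EB_{J_0}^2\le\frac{\mathbb E|X_t|}{\sqrt2}+O(1)=(1+o(1))\sqrt{T/\pi}.$$

Together with (B.4), this gives $\mathbb E(\widetilde\mu_t-\mu_t)^2\le(1+o(1))\kappa^2/\sqrt{\pi T}$, as required. ∎
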